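# Hash Kernels on Strings Are Lossless Long Before They Are Invertible

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hash kernel of Shi et al. (2009) adds the substring counts of a document into $n$ buckets. We ask whether the document can be read back from the buckets, and at what cost. For strings of length $L$ over $\sigma$ letters, identifiability has a sharp threshold at $n=2L\log\sigma/\log L$. Recovery in polynomial time, however, requires order $L^2/\log L$ buckets. Between these scales we determine the number of evaluations of a random hash function that recovery takes, including the leading constant of its exponent. The lower bound holds for all adaptive algorithms and needs no complexity assumption.

**Keywords:** Hashing, String Kernel, Information Loss, Query Complexity, One-Way Function

## 1. Introduction

A string of length $L$ has about $L^2/2$ substrings. If they are hashed into far fewer buckets, every feature collides with many others. This raises two separate questions.

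**Keeping the information** Shi et al. (2009) observe that redundancy protects against collisions. They analyze redundancy created by duplicating features. They mention, without analysis, that substring features are redundant already. How many buckets does this built-in redundancy require?

**Getting the information back** The same authors point out that a document may be discarded once it has been hashed. If nothing was lost, the document is still determined by what remains. Can someone who holds the buckets and the hash function find it?

**Our Contribution** We answer both questions for the unweighted kernel on all substrings and a fully random hash function. Write $H=L\log\sigma$, with natural logarithms. For a uniformly random string the results are as follows.

| Buckets $n$ | String determined? | Logarithm of the number of hash evaluations needed |
|---|---|---|
| at most $(2-\epsilon)H/\log L$ | no | |
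| from $(2+\epsilon)H/\log L$ to $o(L)$ | yes | $(1+o(1))H$ |
| $\alpha H$, with $\alpha$ fixed | yes | $(1+\alpha\log(1-\tau)+o(1))H$, where $\alpha\operatorname{artanh}\tau=1-\tau$ |
| from $\omega(L)$ to $o(L^2/\log L)$ | yes | $(1+o(1))H^2/(2n)$ |
| $\Omega(L^2/\log L)$ | yes | $O(\log L)$ |

Thus, over a nearly quadratic range of dimensions, the feature map loses nothing and is a one-way function in the random oracle model. We also show that it becomes injective on all strings simultaneously at $n=\Theta(L)$.

**Outline** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 settles information loss, states the main theorem and develops two tools. Section 5 proves the lower bound, and Section 6 gives matching decoders.

## 2. Previous Work and Applications

**Feature Hashing** Weinberger et al. (2009) gave tail bounds for the norm of a hashed vector, and Freksen et al. (2018) and Jagadeesan (2019) found the tight tradeoffs. These results do not address inversion. The information loss bound of Shi et al. (2009) needs more buckets than features. Arora et al. (2018) recover bags of $n$-grams from linear embeddings by compressed sensing. Our feature vectors typically have $\Theta(L^2)$ nonzero entries, so a guarantee based on sparsity alone needs $\Omega(L^2)$ measurements.

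**Reconstruction from Substrings** Recovery from unhashed substrings is well understood (Ukkonen, 1992; Dyer et al., 1994; Motahari et al., 2013). Acharya et al. (2015) replace each substring by its letter counts, which is one fixed, highly structured hash function. En Gad (2026) hashes substring counts modulo two to construct deletion codes, where only strings at small edit distance must be separated.

**Coin Weighing** Our identifiability threshold has the form of the one in Erdős and Rényi (1963), and its converse follows their counting argument.

**Hashing as Protection** Mitchell et al. (2017) attack Bloom filters of short substrings by graph traversal. Bellare and Micciancio (1997) add the hash values of the blocks of a message and prove security under computational assumptions. We know of no earlier hardness result for inverting a hashed string kernel.

**Search in Random Trees** Beam search is a classical sequential decoder (Anderson and Mohan, 1984). Lower bounds on search appear in Jacobs and Berlekamp (1967), Pemantle (2009) and Addario-Berry and Maillard (2018). Kim and Lamacraft (2024) study inference of a planted path. Our problem differs from tree search because one hash value bears on every position of the string, and overlapping fragments can be assembled without further queries. This affects the exponent. We borrow a change of measure from channel coding (Verdú and Han, 1994), and conditioning on the planted object from branching processes (Lyons et al., 1995).

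## 3. Hash Kernels on Strings

**Feature Map** Fix an alphabet $\Sigma$ of size $\sigma\ge2$. Let $h$ map nonempty strings to $\{1,\dots,n\}$, independently and uniformly. Let $\#_s(x)$ count the occurrences of $s$ in $x\in\Sigma^L$, and put
$$\bar\phi(x)=\sum_s \#_s(x)\,e_{h(s)}\in\mathbb Z^n .$$
The entries sum to $N=L(L+1)/2$, so they determine $L$. The mean load is $\mu=N/n$. For a set $A$ of strings write $S(A)=\sum_{s\in A}e_{h(s)}$.

**Queries** An inversion algorithm receives $\bar\phi(x)$ and may evaluate $h$ at strings of its choice. Each evaluation is one query. The algorithm may be randomized and adaptive, and other computation is free.

**The Exponent** Put $\alpha=n/H$ and let $\tau\in(0,1)$ be the unique solution of $\alpha\operatorname{artanh}\tau=1-\tau$. Define
$$\Psi=H\Big[\tau+\frac\alpha2\log(1-\tau^2)\Big]=H\big[1+\alpha\log(1-\tau)\big]. \tag{1}$$
The equation for $\tau$ says precisely that the two brackets agree. The function $s+\frac\alpha2\log(1-s^2)$ is strictly increasing on $[0,\tau]$, because $\alpha s/(1-s^2)<\alpha\operatorname{artanh}(s)/(1-s)\le1$ for $0<s\le\tau$. Hence $\Psi>0$.

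We have $\Psi\sim H$ as $\alpha\to0$ and $\Psi\sim H^2/(2n)$ as $\alpha\to\infty$. Consequently $\Psi=\Theta(\Delta)$, where $\Delta=\min(L,\mu)$ and the constants depend only on $\sigma$.

**Conventions** Limits are taken as $L\to\infty$. A probability is *negligible* if it is $L^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. In a uniform string, two different intervals of length $k$ carry the same string with probability $\sigma^{-k}$, even if they overlap.

## 4. Analysis

**Information Loss** We first determine when the buckets identify the string.

**Theorem 1** *Fix $\epsilon>0$.*

*(a) If $n\ge(2+\epsilon)H/\log L$, then for every $x\in\Sigma^L$, the probability that some $w\ne x$ has $\bar\phi(w)=\bar\phi(x)$ is $e^{-\Omega(L/\log L)}$.*

*(b) If $n\le(2-\epsilon)H/\log L$ and $x$ is uniform, every estimator based on $h$ and $\bar\phi(x)$ equals $x$ with probability $o(1)$.*

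*(c) There are $c_1,c_2>0$, depending on $\sigma$, such that the probability that $\bar\phi$ is injective on $\Sigma^L$ tends to $0$ if $n\le c_1L$ and to $1$ if $n\ge c_2L$.*

Part (a) applies to any fixed distribution of labeled documents. For a bounded loss, hashing raises the expected Bayes risk by at most $e^{-\Omega(L/\log L)}$. The proof rests on an anticoncentration bound.

**Lemma 2** *Let $d_s$ be nonzero integers indexed by $D$ distinct strings. For every $q\le n$,*
$$\mathrm P\Big[\sum_s d_se_{h(s)}=0\Big]\le e^{-D/8}+\sqrt{D+1}\,(4q/D)^{q/2}.$$

**Proof** Merge the buckets into $q$ cells, each of probability at least $1/(2q)$. The law of the cell of a string is then a mixture that gives weight $1/2$ to the uniform law on $\mathbb Z_q$. Except with probability $e^{-D/8}$, the number $D'$ of strings using the uniform component is at least $D/4$. Condition on this set of strings and on the cells of all others.

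Write each uniform cell as $j_s+b_s$, with $j_s$ uniform on $\mathbb Z_q$ and $b_s$ a fair bit. Condition on the $j_s$. Put $D_j=|\{s:j_s=j\}|$ and $X_j=\sum_{j_s=j}d_sb_s$. The event prescribes every difference $X_j-X_{j-1}$, so given $X_0$ it prescribes all $X_j$.

By Erdős (1945), $X_j$ takes any one value with probability at most $\binom{D_j}{\lfloor D_j/2\rfloor}2^{-D_j}\le(D_j+1)^{-1/2}$. The conditional probability of the event is therefore at most $\sqrt{D+1}\prod_j(D_j+1)^{-1/2}$. The multinomial theorem gives
$$\mathbf E\prod_j(D_j+1)^{-1}\le \frac{q^qD'!}{(D'+q)!}\le(q/D')^q,$$
and Jensen's inequality completes the proof. ■

**Proof of Theorem 1** For $w\ne x$ in $\Sigma^L$, let $D(w)\le 2N$ be the number of strings whose counts in $w$ and $x$ differ. The counts at lengths $\ell$ and $\ell+1$ determine the prefix of length $\ell$: remove from the first multiset the length-$\ell$ suffixes of the second. They determine the suffix likewise. So for each $\ell$ with $L/2\le\ell<L$, the counts differ at length $\ell$ or $\ell+1$. A length at which they differ contributes at least two strings. Hence $D(w)\ge L/3$ for large $L$.

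(a) Choose $\beta>0$ with $(1-\beta)(1+\epsilon/2)>1$, and put $\rho=\lfloor L^{1-\beta/2}\rfloor$. Consider the middle of $w$, obtained by deleting $\rho$ letters at each end. Suppose it occurs neither in $x$ nor earlier in $w$. Then the $(\rho+1)^2$ intervals containing it carry distinct strings absent from $x$, so $D(w)>L^{2-\beta}$. Otherwise $w$ is determined by its $2\rho$ outer letters and the location of that other occurrence, by copying from left to right. Thus at most $2L\sigma^{2\rho}$ strings have $D(w)\le L^{2-\beta}$.

Apply Lemma 2 with $q=\lceil(2+\epsilon)H/\log L\rceil$. The strings just counted number $e^{o(q)}$, and each collides with $x$ with probability at most $e^{-q}$. Each of the at most $e^H$ others collides with probability at most $3L\,e^{-(1-\beta)(1+\epsilon/2)H}$. A union bound proves (a).

(b) Averaging over $h$ and $x$ gives
$$\mathbf E\|\bar\phi(x)-\mu\mathbf 1\|_2^2\le\mathbf E\sum_s\#_s(x)^2\le N+L^2\sum_{\ell\ge1}\sigma^{-\ell}\le2L^2 .$$
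So with probability $1-o(1)$, $\bar\phi(x)$ lies in a fixed ball of radius $L\sqrt{\log L}$. By comparison of volumes, this ball has at most $\big(O(L\sqrt{(\log L)/n})\big)^n\le e^{(1-\epsilon/2+o(1))H}$ integer points. For each $h$, an estimator is correct on at most one string per point.

(c) Fix $w\neq x$ and condition on the hash values of all but $D_0=\lceil L/3\rceil$ of the differing strings. A collision prescribes the weighted sum of the remaining ones, and is impossible unless this target has at most $D_0$ nonzero coordinates. Each remaining string must land in the support of the target or share its bucket with another. So at least half land in that support or in the bucket of an earlier one. This has probability at most $2^{D_0}(2D_0/n)^{D_0/2}$, which is below $\sigma^{-3L}$ for large $c_2$. Sum over all pairs.

For the other direction, take letters $0,1\in\Sigma$. For $u\in\Sigma^{L-1}$, the difference $\bar\phi(u0)-\bar\phi(u1)$ is the sum of $e_{h(t0)}-e_{h(t1)}$ over the $L$ suffixes $t$ of $u$, including the empty one. These terms are independent for different $t$. Let $\ell=\lfloor L/2\rfloor$ and let $\pi$ be the law of a sum of $\ell$ terms. It is symmetric, and for small $c_1$ its support has size at most $\binom{\ell+n}{n}^2\le\sigma^{L/8}$.

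For $s\in\Sigma^{\ell-1}$, let $P_s$ be the sum over the suffixes of $s$. Then $\mathrm P[\pi(P_s)<\sigma^{-L/4}]\le\sigma^{-L/8}$. So with probability $1-o(1)$, at least half of all $s$ have $\pi(P_s)\ge\sigma^{-L/4}$. Fix one $u$ ending in each such $s$. Its remaining $\ell$ or $\ell+1$ terms cancel $P_s$ with probability at least $\sigma^{-L/4}/n$, independently over $s$. There are at least $\sigma^{\ell-1}/2$ trials, so one succeeds with probability $1-o(1)$. ■

**Cost of Inversion** The following is our main result.

**Theorem 3** *Fix $\epsilon>0$, let $n\ge(2+\epsilon)H/\log L$, and let $x$ be uniform on $\Sigma^L$.*

*(a) If $n=o(L^2/\log L)$, every algorithm making at most $e^{(1-\epsilon)\Psi}$ queries finds a preimage of $\bar\phi(x)$ with negligible probability.*

*(b) Some algorithm making $L^{O(1)}e^{(1+\epsilon)\Psi}$ queries outputs $x$ with probability $1-o(1)$. If $n/L$ tends to $0$ or $\infty$, it runs in time $\mathrm{poly}(L,n)\,e^{(1+\epsilon)\Psi}$.*

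For example, a binary string hashed into $L^{3/2}$ buckets takes $\exp((0.240\ldots+o(1))\sqrt L)$ queries to recover. At $n=H$ the cost is $\sigma^{(0.348\ldots+o(1))L}$. For $n=\Omega(L^2/\log L)$ it is polynomial.

In the proof we pass to subsequences and assume that $n/H$ has a limit in $[0,\infty]$, again denoted by $\alpha$.

**Likelihood Ratios** Let $p_T$ be the law of the load vector of $T$ balls thrown uniformly into the buckets. For nonnegative integer vectors $y$ and $S$ with totals $T\ge K$, define
$$\Lambda(y,S)=\frac{p_{T-K}(y-S)}{p_T(y)}=\frac{n^K\prod_j(y_j)_{S_j}}{(T)_K},\qquad I_T(K)=-\frac n2\log\Big(1-\frac KT\Big),$$
where $(a)_b$ is a falling factorial. If $\Lambda\neq0$, adding $e_j$ to $S$ multiplies it by $n(y_j-S_j)/(T-K)$, whose average over $j$ is one. Hence, if $S'$ consists of at most $T-K$ fresh uniform balls,
$$\mathbf E\,\Lambda(y,S+S')=\Lambda(y,S). \tag{2}$$

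**Lemma 4** *Assume $n\ge\sqrt L$ and $\mu/\log L\to\infty$. Start from a fixed load vector $u$ with $\|u\|_\infty=o(\sqrt\mu)$, and add uniform balls until the total is $T\le N$. Let $Y$ be the final load and $S$ the load of the last $K$ added balls. If $T-K=\Omega(N)$ and $K=O(\Delta^2)$, then for every fixed $\delta>0$, w.o.p.*
$$|\log\Lambda(Y,S)-I_T(K)|\le\delta\Delta .$$

**Proof** Fix a small $\zeta>0$. Call a load vector $V$ of total $t$ *regular* if
$$\max_j|V_j-t/n|\le\zeta t/n\quad\text{and}\quad\Big|\sum_j(V_j-t/n)^2-t\Big|\le\zeta t .$$
W.o.p. the load is regular for all $t\in[T-K,T]$. To see this, first take $u=0$ and replace the loads by independent Poisson variables of mean $t/n$. This costs a factor $O(L)$ in probability. The first condition follows from Chernoff's bound, since $\mu/\log L\to\infty$. The variables $(V_j-t/n)^2n/t$ have mean one and bounded moments of every order. So the second condition fails with probability $O(n^{-r})$ for every fixed $r$. Finally, $u$ has total $o(N)$, and it changes the centered load by $o(\sqrt\mu)$ in maximum norm and $o(\sqrt N)$ in Euclidean norm.

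Now $\Lambda(Y,S)=\prod_{t=T-K}^{T-1}R_t$, where $R_t=n(V_j+1)/(t+1)$, $V$ is the load at total $t$, and $j$ is the bucket of the next ball. Given a regular $V$,
$$|R_t-1|=O(\zeta),\qquad \mathbf E(R_t-1)=\frac{n-1}{t+1},\qquad \mathbf E(R_t-1)^2=(1+O(\zeta))\frac nt .$$
For $\beta=\pm\zeta$, Taylor expansion gives $\mathbf E R_t^\beta\le\exp\big(\frac n{2t}(\beta+O(\zeta^2))\big)$. Moreover $\sum_tn/(2t)=I_T(K)+o(1)=O(\Delta)$. Therefore
$$\mathbf E\big[\Lambda^\beta;\ \text{all loads regular}\big]\le\exp\big(\beta I_T(K)+O(\zeta^2\Delta)\big).$$
On the regular event, Markov's inequality bounds each tail by $\exp(-\zeta\delta\Delta+O(\zeta^2\Delta))$. This is negligible for small $\zeta$. ■

**Matches** Fix an integer $\kappa$. A *match* of $w$ with $x$ is a pair of intervals, one in each string, that carry the same string of length at least $\kappa$ and cannot be jointly extended. The *pattern* of $w$ lists the positions and lengths of its matches. A position of $w$ is *covered* if it lies in a match. Together with $x$, the pattern determines all common substrings of length at least $\kappa$, their positions, and all covered letters.

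**Lemma 5** *If $|x|\le W$ and no string of length $\lceil\kappa/2\rceil$ occurs twice in $x$, then strings of length at most $W$ have at most $(W+1)^{6W/\kappa+3}$ patterns.*

**Proof** Suppose two matches start within $\lfloor\kappa/2\rfloor$ positions of each other in $w$. They then share at least $\lceil\kappa/2\rceil$ positions of $w$. Equal shifts into $x$ contradict maximality, and unequal shifts give a repeat in $x$. So there are at most $2W/\kappa+1$ matches, each described by three integers. ■

## 5. Lower Bound

We prove Theorem 3(a). Choose constants $\delta\gg\eta\gg\gamma>0$, each small in terms of those before it, $\epsilon$, $\sigma$ and $\alpha$. Put
$$m=\begin{cases}\lfloor(1-\delta)L\rfloor&\alpha=0,\\ \lfloor\tau L\rfloor&0<\alpha<\infty,\\ \lfloor(1-\delta)LH/n\rfloor&\alpha=\infty .\end{cases}$$
Then $m=\Theta(\Delta)=\omega(\log L)$. The number $M$ of intervals of length at least $m$ is $\Omega(N)$. We show that the algorithm fails to query even one substring of $x$ of that length.

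### 5.1 From Queries to Lists

By Theorem 1(a), it suffices to bound the probability of outputting $x$ itself. Count the output as one more query, for a total of $Q$.

Generate $h$ from a random function $\tilde h$ by resampling its values on the substrings of $x$ of length at least $m$. Give the algorithm $\bar\phi(x)$, computed with $h$, but answer its queries with $\tilde h$. This run agrees with the real one until such a substring is queried. Let $\mathcal L$ be the set of length-$m$ prefixes of the queries in this run. Then $|\mathcal L|\le Q$, and success in the real run implies $x_B\in\mathcal L$ for some interval $B$ of length $m$.

Let $g$ be the restriction of $\tilde h$ to lengths below $m$. Except with probability $L^2\sigma^{-m}$, the $M$ longer intervals carry distinct strings. We may therefore replace their contribution by a vector $Z\sim p_M$ independent of $(x,\tilde h)$. Fix the algorithm's coins and the rest of $\tilde h$. Now $\mathcal L$ is a function of $g$ and the input. It suffices to prove that $\mathrm P[x_B\in\mathcal L]$ is negligible, uniformly in $B$.

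Fix $B$ and define intervals $B\subseteq J\subseteq J^+$ as follows.

- If $\alpha<\infty$, let $J=J^+=[1,L]$.
- If $\alpha=\infty$, let $J$ consist of the positions within distance $\lceil3m/\delta\rceil$ of $B$, and $J^+$ of those within distance $m$ of $J$.

Then $W=|J^+|=\Theta(\Delta)$. The $f$ positions of $J\setminus B$ are *free*, and the at most two components of $J^+\setminus J$ are *margins*. An interval is *active* if it has length below $m$ and meets $J$. Active intervals lie in $J^+$.

Put $k_1=\lceil W^{1/8}\rceil$ and $\kappa=\lceil\gamma m\rceil$. Divide the active intervals into classes $0,1,2$, with lengths in $[1,k_1)$, $[k_1,\kappa)$ and $[\kappa,m)$. Let $S_i$ be the load of class $i$. Split $Z$ into independent parts $Z_i\sim p_{M_i}$, where $M_0=M_1=\lfloor\eta M\rfloor$ and $M_2=M-2M_0$.

We reveal $g$, the letters outside $J$, and the three vectors $Y_i=S_i+Z_i$. These determine the input, and hence $\mathcal L$.

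### 5.2 Short Substrings

Let $U$ be the union of the intervals of length $k_1$ in $J^+$ whose string also occurs earlier in $J^+$. Call $x$ *admissible* if $|U|<\kappa/2$. In that case no string of length $\lceil\kappa/2\rceil$ occurs twice in $J^+$.

If $|U|\ge\kappa/2$, a greedy choice gives $r=\lceil\kappa/(4k_1)\rceil$ disjoint intervals of length $k_1$, each a copy of an earlier one. Exposing letters from left to right bounds the probability of this by $(W^2\sigma^{-k_1})^r=e^{-\Omega(\Delta)}$. So $x$ is admissible w.o.p.

**Lemma 6** *There is a measure $\nu$, depending only on $g$ and of total mass at most $e^{2\delta\Delta}$, such that w.o.p.*
$$\mathrm P(Y_0,Y_1\mid x,g)\le e^{3\delta\Delta}\,\nu(Y_0,Y_1). \tag{3}$$

**Proof** We associate a two-part message with each admissible $x$.

The first part lists the buckets with $S_{0,j}>\sqrt W$, together with their loads. There are at most $\sqrt Wk_1$ such buckets. Name each by a string of length below $k_1$ that $g$ maps to it. This part then has $\exp(O(W^{3/4}))$ possible values.

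The second part is $U$ and the letters on $U$. It has at most $\sum_{i<\kappa/2}\binom Wi\sigma^i\le e^{\delta\Delta}$ values, since $\gamma$ is small.

Write $S_i=a_i+u_i$ for $i=0,1$. Here $a_0$ is the restriction of $S_0$ to the listed buckets, and $a_1$ is the load of the class 1 intervals contained in $U$. The message and $g$ determine $a_i$ and the totals $K_i$ of $u_i$. Put
$$\nu(y_0,y_1)=\sum_{\text{messages}}p_{M_0+K_0}(y_0-a_0)\,p_{M_1+K_1}(y_1-a_1).$$
This has the required mass. Keeping only the message of $x$ gives
$$\frac{\mathrm P(Y_0,Y_1\mid x,g)}{\nu(Y_0,Y_1)}\le\Lambda(Z_0+u_0,u_0)\,\Lambda(Z_1+u_1,u_1).$$

For the first factor put $\lambda=M_0/n=\Omega(W)$. Then
$$\Lambda(Z_0+u_0,u_0)\le\prod_j\Big(\frac{Z_{0,j}+u_{0,j}}\lambda\Big)^{u_{0,j}}\le\exp\Big(\frac{\langle u_0,Z_0\rangle+\|u_0\|_2^2}\lambda-K_0\Big).$$
Since $u_{0,j}\le\sqrt W\le\lambda$, averaging over $Z_0$ gives
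$$\mathbf E\,e^{\langle u_0,Z_0\rangle/\lambda}\le\exp\Big(\lambda\sum_j(e^{u_{0,j}/\lambda}-1)\Big)\le\exp\big(K_0+\|u_0\|_2^2/\lambda\big).$$
As $\|u_0\|_2^2\le W^{3/2}k_1$, the first factor has mean $\exp(O(W^{5/8}))$. It is thus at most $e^{\delta\Delta}$ w.o.p.

For the second factor, the intervals contributing to $u_1$ carry distinct strings, because the later of two equal ones would lie in $U$. Given $x$, the vector $u_1$ therefore consists of $K_1\le\kappa W$ independent uniform balls. For small $\gamma$ we have $I_{M_1+K_1}(K_1)\le n\kappa W/(2M_1)\le\delta\Delta$. Lemma 4 bounds the second factor by $e^{2\delta\Delta}$ w.o.p. ■

### 5.3 Averaging over the Free Letters

For admissible $w$, let $A(w)$ be the set of strings on its class 2 intervals. These strings are distinct, so their number $K_2$ does not depend on $w$. Put $T=M_2+K_2$. Then $\mathrm P(y_2\mid w,g)=p_T(y_2)\Lambda(y_2,S(A(w)))$. Define
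$$\Xi=\sigma^{-f}\sum_w\Lambda\big(Y_2,S(A(w))\big),$$
where $w$ ranges over the admissible strings that agree with $x$ outside the free positions. Note that $\Xi$ is a function of $g$, $Y_2$, $x_B$ and the letters outside $J$.

Let $m'=m$ if $\alpha<\infty$ and $m'=(1+\delta)m$ otherwise. Put
$$K(t)=\frac{m(m+1)}2+m't,\qquad\theta=\max_{0\le t\le f}\big[I_T(K(t))-t\log\sigma\big].$$

**Lemma 7** *W.o.p., $\Xi\le e^{\theta+2\delta\Delta}$.*

**Proof** Fix an admissible $x$, and take matches between the restrictions of $w$ and $x$ to $J^+$. The set $C=A(w)\cap A(x)$ is determined by the pattern. We claim that if the pattern covers $t$ free positions, then $|C|\le K(t)$.

Let $P$ consist of these $t$ positions, $B$ and the margins. Every string in $C$ is carried by an active interval of $w$ inside $P$. If $\alpha=\infty$ and $t\ge3m/\delta$, there are at most $m(t+3m)\le m't$ such intervals.

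Otherwise no component of $P$ meets both $B$ and a margin. If the component containing $B$ has $t_0$ free positions, it contains at most $m(m+1)/2+mt_0$ intervals of length below $m$. In any other component, either all active intervals have a free right endpoint or all have a free left endpoint. So it contains at most $m$ active intervals per free position. This proves the claim.

By Lemma 5 there are $L^{O(1)}$ patterns. Apply Lemma 4 to each, throwing the balls of $C$ last. W.o.p., $\Lambda(Y_2,S(C))\le\exp(I_T(|C|)+\delta\Delta)$ for all of them.

Condition on $Z_2$ and on the values of $g$ on $A(x)$, and suppose these bounds hold. The strings in $A(w)\setminus A(x)$ still have independent uniform hash values. By (2), the term of $w$ in the sum has mean $\Lambda(Y_2,S(C))$. At most $\sigma^{f-t}$ strings $w$ share a pattern that covers $t$ free positions. The conditional mean of $\Xi$ is thus at most $L^{O(1)}e^{\theta+\delta\Delta}$, and Markov's inequality applies. ■

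### 5.4 Change of Measure

Let $\mathcal G$ be the event that $x$ is admissible, (3) holds, and $\Xi\le e^{\theta+2\delta\Delta}$. It holds w.o.p. Condition on $g$ and the letters outside $J$, and sum over the values $b$ of $x_B$ and $y=(y_0,y_1,y_2)$. Using (3) and then summing over the free letters gives
$$\begin{aligned}\mathrm P[x_B\in\mathcal L,\ \mathcal G]&\le\sigma^{-m}e^{3\delta\Delta}\sum_y\nu(y_0,y_1)\,p_T(y_2)\sum_{b\in\mathcal L(y)}\Xi\,\mathbf 1\{\Xi\le e^{\theta+2\delta\Delta}\}\\&\le Q\exp(-m\log\sigma+\theta+7\delta\Delta).\end{aligned} \tag{4}$$
It remains to show, with an implied constant depending only on $\sigma$, that
$$m\log\sigma-\theta=\min_{0\le t\le f}\big[(m+t)\log\sigma-I_T(K(t))\big]\ge\Psi-O(\delta\Delta). \tag{5}$$

Suppose $\alpha<\infty$, and let $\tau_0=\lim m/L<1$. We have $T\ge(1-2\eta-3\gamma)N$ and $K(t)/N\le1-(1-\tau_0)^2+o(1)$. For small $\eta$ and $\gamma$, replacing $I_T$ by $I_N$ therefore costs at most $\delta\Delta$. The bracket in (5) is concave in $t$, so its minimum is at $t=0$ or $t=L-m$. Up to $o(L)$, the two values are
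$$H\Big[\tau_0+\frac\alpha2\log(1-\tau_0^2)\Big]\quad\text{and}\quad H\big[1+\alpha\log(1-\tau_0)\big].$$
For $\alpha>0$ both are $\Psi+o(L)$, by (1). For $\alpha=0$ both are at least $(1-\delta)H$.

Suppose $\alpha=\infty$. Then $T\ge(1-2\eta-o(1))N$ and $K(t)=o(N)$, so $I_T(K(t))\le(1+3\eta)K(t)/(2\mu)$. Also $m/(2\mu)\le(1-\delta)\log\sigma$. Once $(1+3\eta)(1-\delta^2)\le1$, we obtain $I_T(K(t))\le\big(\frac{m+1}2+t\big)\log\sigma$. The minimum in (5) is then at least
$$\tfrac{m-1}2\log\sigma=(1-\delta-o(1))\frac{H^2}{2n}.$$

This proves (5). For $\delta$ small in terms of $\epsilon$, the bound (4) is $e^{-\Omega(\Delta)}$, which is negligible. Theorem 3(a) follows. ■

## 6. Decoders

We prove Theorem 3(b). If $\alpha=0$, exhaustive search suffices. In the other cases we produce a short list containing $x$ and compute $\bar\phi$ on each member. By Theorem 1(a), this identifies $x$.

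Put $k_0=\lceil4\log_\sigma L\rceil$. Call a string *repeat-free* if its substrings of length $k_0$ are distinct. A uniform $x$ is repeat-free with probability at least $1-L^{-2}$. Fix such an $x$. All candidates below are required to be repeat-free too.

Write $\bar\phi(x)=Z+v$, where $v$ comes from the lengths below $k_0$. Then $\|v\|_1\le Lk_0$, and $Z\sim p_{N'}$ is independent of $v$, with $N'=N-\|v\|_1$.

### 6.1 Many Buckets: Beam Search

Let $\alpha=\infty$ and fix a small $\delta>0$. Group the buckets into $q=\lfloor n/r\rfloor$ cells of $r=\lceil(\log L)/\mu\rceil$ buckets each, and put $\lambda=r\mu$. Then $\log L\le\lambda\le\mu+\log L$, $q\ge L$ and $q\lambda\sim N$.

Choose $b$ with $\mathrm P[|G|\le b]\ge1-\delta$ for a standard Gaussian $G$, and let $\operatorname{clip}$ denote truncation to $[-b,b]$. If a cell has total load $y$, give each of its buckets the weight $z_j=\operatorname{clip}((y-\lambda)/\sqrt\lambda)$. Leftover buckets get weight zero. The *score* of $w$ is the sum of $z_{h(s)}$ over its substrings $s$ of length at least $k_0$.

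The decoder starts with all candidates of length $2k_0$. It repeatedly appends one letter in all possible ways and keeps the $Q$ candidates of highest score.

**The signal** Let $\xi_i$ be the load of $Z$ in cell $i$, centered and divided by $\sqrt\lambda$. Pairs of these variables converge to independent standard Gaussians, and their fourth moments are bounded. By Chebyshev's inequality, the cell averages of $\operatorname{clip}(\xi_i)^2$ and $\xi_i\operatorname{clip}(\xi_i)$ converge in probability to $\mathbf E\operatorname{clip}(G)^2<1$ and $\mathbf E[G\operatorname{clip}(G)]=\mathrm P[|G|\le b]$.

The actual cell weights are bounded, and they differ from $\operatorname{clip}(\xi_i)$ on average by at most $2Lk_0/(q\sqrt\lambda)=o(1)$. By Cauchy–Schwarz, the same limits hold for them. So with probability $1-o(1)$,
$$a:=\sum_j\Big(\frac{Z_j}{N'}-\frac1n\Big)z_j\in\Big[\frac{1-2\delta}{\sqrt\lambda},\frac2{\sqrt\lambda}\Big].$$
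The second moments of $z$ under the uniform law and under $Z/N'$ differ by $O(\lambda^{-1/2})$, so both are at most one with probability $1-o(1)$. Condition on $(Z,v)$ with these properties.

**Concentration** A candidate of length $k$ has $k'=k-k_0+1$ substrings of length $k_0$, and its score has $K=k'(k'+1)/2$ terms. Terms from substrings of $x$ are drawn without replacement from the urn $Z$. The others use independent uniform buckets. If $D$ terms are of the second kind, the mean score is $aD$ below that of the true prefix of length $k$.

Sampling without replacement does not increase the expectation of a continuous convex function of the sum (Hoeffding, 1963, Theorem 4). Bernstein's inequality therefore applies. A deviation of size $y=o(K)$ has probability at most $2\exp(-(1-o(1))y^2/(2K))$. In particular, with probability $1-o(1)$, every true prefix scores at least its mean minus $y_0=3\sqrt{K\log L}$.

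**Counting competitors** Divide the length-$k_0$ substrings of $w$ that occur in $x$ into maximal runs, consecutive in both strings. A longer substring of $w$ occurs in $x$ exactly when it lies within one run. Let the longest run have size $k'-d$. The runs are disjoint, so at most $k'(k'-d+1)/2$ terms come from $x$. Hence $D\ge k'd/2$. At most $L^2\sigma^{d+k_0}$ candidates have a given $d$.

To reach the level guaranteed for the true prefix, such a candidate must exceed its mean by $ak'd/2-y_0$. Since $(y-y_0)_+^2\ge(1-\delta)y^2-y_0^2/\delta$, this has probability at most $L^{O(1/\delta)}\exp(-(1-6\delta)d^2/(4\lambda))$. The expected number of competitors, over all lengths, is thus at most
$$L^{O(1/\delta)}\max_d\exp\Big(d\log\sigma-\frac{(1-6\delta)d^2}{4\lambda}\Big)\le L^{O(1/\delta)}\exp\Big(\frac{\lambda\log^2\sigma}{1-6\delta}\Big).$$
Take $Q$ to be $L$ times this bound. By Markov's inequality, the true prefix is never dropped, with probability $1-o(1)$. Finally, $\lambda\log^2\sigma\le(1+o(1))\Psi+O(\log L)$. This gives both the query bound and the time bound.

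### 6.2 Linearly Many Buckets: Search and Assembly

Let $0<\alpha<\infty$, so that $n$, $\mu$ and $\Delta$ are all $\Theta(L)$. Fix a small $\delta>0$.

The decoder first guesses the buckets with $v_j>L^{1/4}$ and the values of $v$ there. There are at most $L^{3/4}k_0$ such buckets, hence $e^{o(L)}$ guesses. Each guess is run under the query budget found below. Subtracting the correct guess leaves $Y=Z+u$, with $\|u\|_\infty\le L^{1/4}$ and total $N-O(L\log L)$.

Put $m=\lfloor\tau L\rfloor$ and $\kappa=\lceil\gamma L\rceil$. Let $A(w)$ now be the set of substrings of $w$ with lengths in $[\kappa,m]$. Define
$$F(k)=\sum_{\ell=1}^m(k-\ell+1)_+,\qquad\Gamma(k)=k\log\sigma-I_N(F(k)).$$
We have $F(|w|)-\kappa L\le|A(w)|\le F(|w|)$, and $F(L)/N$ is bounded away from one. So for a small constant $\gamma$, $I_N(|A(w)|)\ge I_N(F(|w|))-\delta L$. Say that $w$ *passes* if
$$\log\Lambda\big(Y,S(A(w))\big)\ge I_N(F(|w|))-3\delta L .$$

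**Lemma 8** *With probability $1-o(1)$, every substring of $x$ passes, and for each $k\le m$ and for $k=L$, at most $e^{\Psi+6\delta L}$ candidates of length $k$ pass.*

**Proof** Let $C$ be the set of members of $A(w)$ that occur in $x$. By Lemma 5 there are $L^{O(1)}$ such sets. By Lemma 4, w.o.p. all of them satisfy $|\log\Lambda(Y,S(C))-I_N(|C|)|\le2\delta L$. For a substring of $x$ we have $C=A(w)$, so it passes.

Condition on the hash values of all substrings of $x$. If the pattern of $w$ covers $t$ positions, then $|C|\le F(t)$, and at most $\sigma^{k-t}$ candidates of length $k$ share that pattern. By (2) and Markov's inequality, the expected number that pass is at most
$$L^{O(1)}\max_{0\le t\le k}\exp\big(\Gamma(k)-\Gamma(t)+5\delta L\big).$$
The function $F$ is convex, and $I_N$ is convex and increasing. So $\Gamma$ is concave with $\Gamma(0)=0$, and $\Gamma(k)-\Gamma(t)\le\max(\Gamma(k),0)$.

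For $k=sL\le m$, we have $\Gamma(k)=H[s+\frac\alpha2\log(1-s^2)]+o(L)\le\Psi+o(L)$, by the monotonicity noted after (1). Also $\Gamma(L)=H[1+\alpha\log(1-\tau)]+o(L)=\Psi+o(L)$. Another application of Markov's inequality completes the proof. ■

The decoder has three stages.

1. Grow candidates one letter at a time up to length $m$, keeping those that pass.
2. Enumerate the candidates of length $L$ all of whose length-$m$ substrings were kept, and test whether they pass. This takes no queries, since every hash value it needs was obtained in stage 1.
3. Compute $\bar\phi$ on those that pass.

By Lemma 8, $x$ reaches stage 3 within $L^{O(1)}e^{\Psi+6\delta L}$ queries. Summing over the guesses and taking $\delta$ small proves Theorem 3(b). ■

The two brackets in (1) are the costs of stages 1 and 3, and $\tau$ is the value that balances them.

## 7. Discussion

Substring features are redundant enough to survive compression from about $L^2/2$ features to $2L\log\sigma/\log L$ buckets. Until the dimension reaches order $L^2/\log L$, however, no polynomial number of hash evaluations recovers the string. A criterion of information loss that ranges over all predictors can therefore report no loss when some of the information is out of reach of every efficient one.

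The hardness result concerns uniform strings, a fully random hash function and classical queries. It is not a privacy guarantee for natural text or for rolling hashes. It also needs long features: if lengths are capped at $l$, then $\sigma^{l+1}$ queries reveal every relevant hash value. Finally, for $n=\Theta(L)$ we have determined the query exponent, but the time exponent remains open, because the assembly stage may take more time than it takes queries.
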